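\documentclass[12pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tight Unemployment Bounds for Size-Based Control of Matching Games in WLANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the controlled matching game of Touati et al., a controller taxes each IEEE 802.11 cell according to its size, and selfish users and Access Points (APs) form the core stable matching of the taxed, virtual payoffs. The tax is meant to keep users from being left unassociated, or unemployed. We determine what it can achieve in the saturated, interference-free model when it may be tuned to the network. Some Gaussian tax always serves three quarters of the largest number of users that the AP quotas allow. If all users fit within a fraction $1/\rho$ of the quotas, unemployment can be held to $1/(4\rho)$. For every rational $\rho\ge1$ this is optimal in the worst case, even among all anonymous controls. In particular, the price of serial dictatorship for maximum cardinality many-to-one matching is exactly $4/3$, whereas a random order guarantees only $e/(e-1)$. If each AP may enter the game as two virtual APs, every feasible vector of cell sizes can be enforced exactly. When load is measured in airtime, we find the exact worst-case unemployment for every integer slack $\rho\ge3$; it is asymptotic to $1/\rho$. Finally, serving everyone within a constant factor of the optimal maximum airtime load takes $\Theta(\log R)$ virtual APs per AP in the worst case, where $R$ is the spread of the airtimes.
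\end{abstract}

\begin{IEEEkeywords}
Matching games, core stability, control, serial dictatorship, load balancing, 802.11.
\end{IEEEkeywords}

\section{Introduction}

The throughput of a station in an IEEE 802.11 cell falls when other stations join, and it falls most when they are slow \cite{Heusse}. If APs and users choose their partners selfishly, each AP therefore keeps one fast user and turns the others away. Touati, El-Azouzi, Coupechoux, Altman and Kelif \cite{Touati} call this the \emph{unemployment problem}. Their remedy leaves the MAC layer untouched. A management layer multiplies the worth of each cell by a tax that depends on its size, and the players associate according to the taxed payoffs. With Gaussian taxes centered on balanced loads, they observe a mean unemployment of 6 to 8\% in simulations.

A tax on size decides how many users an AP wants, but the AP still decides which ones. It may fill its quota with fast users that a neighbor needed, and abandon slow users that nobody else covers. Several questions follow. How much unemployment is unavoidable under the best tax? Can such a tax be found by local exchanges? Would a richer control, or spare capacity, remove the problem? What must be added to the mechanism for a load balancing objective to be met exactly?

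In this paper, we answer these questions in the worst case over networks. As in \cite{Touati}, queues are saturated, cells do not interfere, data rates are known, and stability refers to the controlled payoffs. When load is counted in users, the unavoidable unemployment is exactly one quarter. Spare capacity by a rational factor $\rho$ lowers it to exactly $1/(4\rho)$, so no fixed amount of spare capacity removes it. It disappears when each AP may enter the game twice.

\subsection{Related Work}

Association control for fairness and load balancing has been studied as an optimization problem, in which APs accept the users assigned to them; see e.g.\ \cite{Bejerano}. The game of \cite{Touati} lets APs refuse users, and relies on the work of Pycia \cite{Pycia} for the existence of stable matchings under Nash bargaining. It comes with conditions under which a control makes preferences single-peaked in the cell size, but with no bound on unemployment. The greedy description of the core that we use goes back to Farrell and Scotchmer \cite{FS}.

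Choosing a tax amounts to choosing a serial dictatorship in which each AP takes all its users in one turn. Caragiannis and Rathi \cite{CR} call the worst ratio between the optimum and the best serial dictatorship the \emph{price of serial dictatorship}. They show that it equals $1$ for one-to-one matchings. For general quotas, the best guarantee we are aware of is the fraction $1-1/e$ given by the standard analysis of a random order, which is tight for random orders \cite{KVV,Krysta,DJK}. Eden, Feige and Feldman \cite{EFF} choose an order without knowing the preferences, which is a different problem. Bouveret et al.\ \cite{Bouveret} optimize one-turn picking sequences for random preferences.

The same combinatorial model describes reserve systems, where categories with quotas and priority lists are processed in an order of precedence \cite{Pathak}. Allocations of maximum size that respect the priorities always exist \cite{AB}. Banerjee, Eichhorn and Kempe \cite{BEK} obtain them from sequences in which a category has as many turns as it has units. Our results concern one turn and two turns.

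Our algorithm is a deferred acceptance procedure \cite{GS} in which unsuccessful proposers are promoted. Promotion is due to Kir\'aly \cite{Kiraly} and Kavitha \cite{Kavitha}, and has been extended to quotas in \cite{BK,KM}. Levels act as prices, as in auction algorithms \cite{Bertsekas}. The procedure behind Theorem~\ref{th:two} is essentially this known multi-level algorithm. The new ingredients are in Theorem~\ref{th:main}: a promotion threshold that decreases with the level, and old offers that are kept in excess of the quota and discarded only at the end. The upper bound of Theorem~\ref{th:air} uses the gain-sharing method of Devanur, Jain and Kleinberg \cite{DJK}.

\subsection{Contributions}

\noindent$\bullet$ We give a deterministic algorithm, using polynomially many proposals between neighbors, that yields a Gaussian tax serving at least $3/4$ of the maximum number of users allowed by the quotas. With slack $\rho$ the guarantee is $1-1/(4\rho)$ (Theorem~\ref{th:main} and Corollary~\ref{cor:main}).

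\noindent$\bullet$ We show that no anonymous control has a better guarantee, for any rational $\rho\ge1$ (Theorem~\ref{th:tight}). The Gaussian family of \cite{Touati} is thus optimal in the worst case, once its parameters are suitably chosen.

\noindent$\bullet$ We show that two virtual APs per AP suffice to enforce every feasible vector of cell sizes (Theorem~\ref{th:two}).

\noindent$\bullet$ For load measured in airtime, we determine the worst-case unemployment for every integer slack $\rho\ge3$ and bound it for $\rho=1,2$ (Theorem~\ref{th:air}). We also determine the order of the number of virtual APs needed to serve everyone within a constant factor of the optimal maximum load (Theorem~\ref{th:log}).

Section~\ref{sec:model} presents the model, and Section~\ref{sec:game} relates taxes to picking sequences. Section~\ref{sec:mech} contains the mechanism and its optimality. Section~\ref{sec:air} treats airtime, and Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

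\section{System Model}\label{sec:model}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llll}
\hline
$\mathcal W$, $W$ & users, their number & $\mathcal F$, $F$ & APs, their number\\
$N(f)$ & users covered by $f$ & $q_f$ & quota of $f$\\
$a_{wf}$ & airtime of $w$ at $f$ & $T_f(S)$ & airtime load of cell $(f,S)$\\
$R$ & largest over smallest airtime & $\chi$, $\tilde\chi$ & real, controlled fear of ruin\\
$\mu^*$, $n_f$ & target association, $|\mu^*(f)|$ & $m_f(\pi)$ & users of $f$ under order $\pi$\\
\hline
\end{tabular}
\caption{Notations}\label{tab:not}
\end{table}

Table~\ref{tab:not} collects the notations. Users and APs carry fixed indices. AP $f$ covers a set $N(f)\subseteq\mathcal W$. A user $w\in N(f)$ has an \emph{airtime} $a_{wf}>0$, the mean duration of one of its transmissions to $f$. The \emph{list} of $f$ is $N(f)$ sorted by increasing airtime, and by increasing index in case of equality.

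A \emph{cell} $C=(f,S)$ consists of an AP $f$ and a nonempty set $S\subseteq N(f)$. Its size is $|S|$ and its \emph{airtime load} is $T_f(S)=\sum_{w\in S}a_{wf}$. Each member $i$ of $C$, the AP included, obtains the throughput
\begin{equation}\label{eq:thr}
r_{i,C}=\alpha_i\,\chi(C),\qquad \chi(f,S)=\frac{G_f(|S|)}{H_f(|S|)+T_f(S)} .
\end{equation}
Here $\alpha_i>0$ is a fixed weight, and $G_f>0$ and $H_f\ge0$ are arbitrary functions. Appendix~\ref{app:dcf} recalls why saturated IEEE 802.11 has this form.

An \emph{association}, or matching, $\mu$ gives disjoint sets $\mu(f)\subseteq N(f)$ to the APs. Users in these sets are \emph{served} and the others are \emph{unemployed}. Given integers $q_f\ge1$, the association \emph{respects the quotas} if $|\mu(f)|\le q_f$ for all $f$.

\section{Matching Game Formulation}\label{sec:game}

\subsection{Controls and Stability}

The worth of a cell is its total throughput $v(C)=\chi(C)\sum_{i\in C}\alpha_i$. A \emph{control} replaces it by a virtual worth $\tilde v(C)\ge0$. Nash bargaining with utilities $x^{\alpha_i}$ then pays $\alpha_i\tilde\chi(C)$ to member $i$, where $\tilde\chi(C)=\tilde v(C)/\sum_{j\in C}\alpha_j$ is the fear of ruin of \cite{Touati}. These payoffs govern the association. The real throughputs are still given by \eqref{eq:thr}.

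A cell with $\tilde v(C)=0$ is \emph{forbidden}. Any other cell is \emph{allowed}, and its members prefer it to being alone. A control respects the quotas if it forbids every cell $(f,S)$ with $|S|>q_f$. All players rank allowed cells by decreasing $\tilde\chi$. We complete the index-based tie-breaking of \cite{Touati} into a common rule: the lower AP index wins, and then the user set that contains the lowest index of the symmetric difference.

A matching is \emph{core stable} if its cells are allowed and no allowed cell is strictly preferred by all its members to their present situation. The following greedy procedure gives the unique such matching: form the best allowed cell, remove its members, and repeat. Indeed, by induction each greedy cell blocks any matching that contains the earlier greedy cells but not this one. Conversely, an allowed cell meets some greedy cell, and it does not outrank the first one that it meets.

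\begin{definition}[Classes of controls]
A \emph{tax} is a control of the form $\tilde v(f,S)=c_f(|S|)\,v(f,S)$. It is \emph{Gaussian} if every AP is either switched off ($c_f=0$) or has
\[
c_f(k)=\exp\big(-(k-\hat q_f)^2/(2\sigma^2)\big),
\]
with $c_f(k)=0$ for $k>q_f$ when quotas are imposed. A control is \emph{anonymous} if $\tilde v(f,S)$ depends only on $f$ and on the multiset of pairs $(a_{wf},\alpha_w)$, $w\in S$. It is \emph{monotone} if, in any allowed cell, replacing a user by an outside user that comes earlier in the list of the AP gives a better allowed cell.
\end{definition}

By \eqref{eq:thr} and the tie-breaking rule, every tax is both anonymous and monotone.

\subsection{Taxes as Picking Sequences}

\begin{definition}[Picking sequence]
A picking sequence is a finite sequence of turns $(f,k)$. In such a turn, $f$ takes the first $k$ users of its list that are still available, or all of them if fewer remain.
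\end{definition}

For an order $\pi$ of the APs, the \emph{serial dictatorship} plays the turns $(f,q_f)$ in that order. We write $m_f(\pi)$ for the number of users that $f$ obtains.

\begin{proposition}\label{prop:seq}
Under a monotone control, the core stable matching is the outcome of a picking sequence with at most one turn per AP. Conversely, the outcome of any such sequence is the core stable matching of a Gaussian tax. If the outcome respects the quotas, the tax can be chosen to respect them.
\end{proposition}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

In this construction, the integer part of the center $\hat q_f$ sets the size of the cell, and its fractional part sets the position of $f$ in the sequence.

\section{An Optimal Control Mechanism}\label{sec:mech}

\subsection{Choosing the Order}

By Proposition~\ref{prop:seq}, it is enough to find a good order. The following algorithm does so, and takes the place of the load balancing step of \cite{Touati}. Its parameters are an integer precision $K\ge1$ and positive integer weights $\omega_f$. The main case is $\omega_f=1$. Put $K_f=K\omega_f$.

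\medskip
\noindent\textbf{Algorithm 1 (Holdover Deferred Acceptance).}
Each AP $f$ starts at level $\ell_f=0$, at the top of its list. An \emph{offer} is a pair $(\ell,f)$. Offers are compared by level, and then by AP index. Each user holds the largest offer it has received. Let $h_f$ be the number of users that hold the current offer $(\ell_f,f)$ of $f$. Apply the following rules, in any order, until neither applies to any AP.
\begin{itemize}
\item \emph{Proposal.} If $h_f<q_f$ and $f$ has not finished its list, it sends $(\ell_f,f)$ to the next user of the list.
\item \emph{Promotion.} If $f$ has finished its list and
\begin{equation}\label{eq:promo}
h_f<\Big(1-\frac{\ell_f}{K_f}\Big)q_f,
\end{equation}
it increases $\ell_f$ by one and returns to the top of its list. Its old offers stay with the users that hold them, and no longer count against its quota.
\end{itemize}
Output the order $\pi$ of the APs by decreasing $(\ell_f,f)$.
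\medskip

Promotion moves a poorly filled AP forward, at the risk that it abandons the users it had. Threshold \eqref{eq:promo} balances the two effects. An AP that ends at relative level $x=\ell_f/K_f$ either lacks at most $xq_f$ users, or is full and abandons at most about $(1-x)q_f$. In the analysis these losses carry the weights $1-x$ and $x$ respectively, so each costs at most about $x(1-x)q_f\le q_f/4$. Appendix~\ref{app:ex} shows a run.

\begin{theorem}\label{th:main}
Algorithm 1 stops after at most $\sum_f(K_f+1)|N(f)|$ proposals. For every association $\mu^*$, with $n_f=|\mu^*(f)|$, its output satisfies
\begin{equation}\label{eq:main}
\sum_f\omega_f\,m_f(\pi)\ \ge\ \sum_f\omega_f\Big(n_f-\frac{n_f^2}{4q_f}\Big)-\frac{2W}{K}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

The algorithm does not know $\mu^*$, and the theorem holds for arbitrary lists. With unit weights, an additive error of $\varepsilon W$ costs only $O(1/\varepsilon)$ proposals per link.

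\begin{corollary}\label{cor:main}
Let $\rho\ge1$, and let $\mu^*$ serve $n$ users with $n_f\le q_f/\rho$ for all $f$.
\begin{enumerate}
\item[(i)] Some Gaussian tax that respects the quotas has a core stable matching that serves at least $\big(1-\frac1{4\rho}\big)n$ users. For integer $\rho$, it is obtained from Algorithm 1 with unit weights and $K=8\rho W+1$.
\item[(ii)] There is a lottery over Gaussian taxes that respect the quotas under which every AP $f$ serves at least $\big(1-\frac1{4\rho}\big)n_f$ users in expectation.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\subsection{Optimality}

\begin{theorem}\label{th:tight}
For every rational $\rho\ge1$ there are a network and quotas with the following properties. All users can be served with $q_f/\rho$ users at each AP $f$. Every anonymous or monotone control that respects the quotas leaves at least a fraction $1/(4\rho)$ of the users unemployed, and so does every serial dictatorship.
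\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

For $\rho=1$, Theorems~\ref{th:main} and~\ref{th:tight} show that the price of serial dictatorship for maximum cardinality many-to-one matching is exactly $4/3$. In a reserve system with strict priorities, they say that some order of precedence allocates three quarters of the maximum number of units, and that no larger fraction can be promised.

\subsection{Two Virtual APs}

An AP can advertise several network identifiers. We say that it is split into $t$ \emph{virtual APs} if it enters the game as $t$ players, with the same coverage and airtimes and with one tax each. Payoffs in the game, and hence stability, are computed for each virtual cell separately. The real cell of the AP is the union of its virtual cells, and its size, load and throughputs are those of the union. By Proposition~\ref{prop:seq}, taxes with $t$ virtual APs per AP produce exactly the outcomes of picking sequences with at most $t$ turns per AP.

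\begin{theorem}\label{th:two}
With two virtual APs per AP, there is a Gaussian tax whose core stable matching has real cells that respect the quotas, and serves as many users as any association that respects them. The corresponding picking sequence is found with at most $(W+2)\sum_f|N(f)|$ proposals. In particular, for every association $\mu^*$, some such tax gives each AP $f$ exactly $|\mu^*(f)|$ users.
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\section{Control under the 802.11 Anomaly}\label{sec:air}

A quota alone does not fix the throughput of a cell, since fast users may be replaced by slow ones. We now drop the quotas and constrain the airtime load in the denominator of \eqref{eq:thr}.

\subsection{One Cell per AP}

Define
\[
U(\rho)=\max_{0<s<1}\frac{s}{1-\rho\ln(1-s)},
\]
and let $\bar U(1)=1/e$, $\bar U(2)=1/4$, and $\bar U(\rho)=U(\rho)$ for $\rho\ge3$.

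\begin{theorem}\label{th:air}
Let $\rho\ge1$ be an integer.
\begin{enumerate}
\item[(i)] Suppose that $n$ users can be served with airtime load at most $B_f$ at each AP $f$. Then some Gaussian tax has a core stable matching that serves at least $(1-\bar U(\rho))n$ users with airtime loads at most $\rho B_f$.
\item[(ii)] For every $\delta>0$ there are a network and a budget $B$ with the following properties. All users can be served with airtime loads at most $B$. Under any monotone control whose core stable matching has airtime loads at most $\rho B$, at least a fraction $U(\rho)-\delta$ of the users is unemployed.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

Since $-\ln(1-s)\ge s$, we have $U(\rho)<1/\rho$, and the choice $s=\rho^{-1/2}$ shows that $\rho U(\rho)\to1$. For large slack, unequal airtimes thus multiply the worst-case unemployment by a factor that tends to four. Table~\ref{tab:val} gives the first values.

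\begin{table}[h]
\centering\footnotesize
\begin{tabular}{lcccc}
\hline
slack $\rho$ & 1 & 2 & 3 & 4\\
\hline
load in users & $1/4$ & $1/8$ & $1/12$ & $1/16$\\
load in airtime (rounded) & 0.318 to 0.368 & 0.212 to 0.250 & 0.162 & 0.133\\
\hline
\end{tabular}
\caption{Worst-case unemployment under the best tax, with one cell per AP}\label{tab:val}
\end{table}

\subsection{Several Virtual APs}

\begin{theorem}\label{th:log}
Let $k\ge1$ be an integer.
\begin{enumerate}
\item[(i)] For every association $\mu^*$ there is a Gaussian tax, with $2k$ virtual APs per AP, whose core stable matching gives each AP $f$ exactly $|\mu^*(f)|$ users and an airtime load of at most $R^{1/k}\,T_f(\mu^*(f))$. If no list contains more than $k$ distinct airtimes, the factor $R^{1/k}$ can be replaced by $1$.
\item[(ii)] For every integer $r\ge3$ there is a network with $R=r^{2k}/2$ and the following property. If a tax with $k$ virtual APs per AP serves all users, its maximum airtime load is at least $r/8\ge R^{1/(2k)}/8$ times the smallest possible.
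\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

A constant factor therefore takes $\Theta(\log R)$ virtual APs in the worst case. Consider also a network with $k$ data rates, equal packet lengths and equal overheads. By (i) and \eqref{eq:thr}, with $2k$ virtual APs per AP the sorted vector of user throughputs of any association is matched or exceeded by that of a core stable one. Stability then costs nothing for any nondecreasing symmetric objective, such as max-min or proportional fairness.

\section{Conclusion}\label{sec:concl}

We have determined the worst-case power of size-based control when load is counted in users. The best tax leaves a fraction $1/(4\rho)$ of the users unemployed, no anonymous control does better, and a second virtual AP removes the loss. With load in airtime, our bounds match for integer $\rho\ge3$, and the exact values for $\rho=1$ and $\rho=2$ remain open. Theorem~\ref{th:log} implements a given target association and does not address the cost of computing a good one. Interference between cells and the misreporting of data rates lie outside the model.

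\appendices

\section{IEEE 802.11 Throughputs}\label{app:dcf}

Assume that the MAC parameters are fixed and that the airtime $a_f$ of the AP does not depend on its users. Let $n=|S|+1$. The saturation throughput of \cite{Kumar}, in the form given in \cite[Appendix A]{Touati}, is
\[
r_{i,C}=\frac{\alpha_iL_{\max}\,\beta(1-\beta)^{n}}{1+\beta(1-\beta)^{n-1}\big(a_f+T_f(S)\big)+\big(1-(1-\beta)^n-n\beta(1-\beta)^{n-1}\big)T_{\rm col}} .
\]
Here $\alpha_iL_{\max}$ is the mean packet length of $i$, airtimes include the per-packet overhead, $T_{\rm col}$ is the collision overhead, and the attempt rate $\beta$ depends only on $n$. Dividing the numerator and the denominator by $\beta(1-\beta)^{n-1}$ gives \eqref{eq:thr}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:seq}}

\begin{proof}
Suppose that the greedy procedure forms $(f,S)$ under a monotone control. Then $S$ consists of the first $|S|$ available users in the list of $f$, since otherwise one replacement would give a better available cell. The greedy order is thus a picking sequence.

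Conversely, consider a sequence with at most one turn per AP. Let $f_1,\dots,f_p$ be the APs that take at least one user, in order, and let $f_j$ take $k_j$ users. Switch off the other APs and put
\[
\hat q_{f_j}=k_j+\frac{j}{3F}.
\]
Call a cell of $f_j$ a \emph{target} if its size is $k_j$. The squared distance from the size to the center is $j^2/(9F^2)\le1/9$ for a target of $f_j$, and at least $4/9$ for a cell that is not a target. Hence the tax factor of a target of $f_j$ is at least $\exp(1/(6F^2\sigma^2))$ times that of any target of a later AP, and of any cell that is not a target. Choose $\sigma$ so that this number exceeds $\max_C\chi(C)/\min_C\chi(C)$.

By induction on $j$, a target of $f_j$ is available at step $j$ of the greedy procedure, and the best available cell is such a target. By monotonicity, it consists of the first $k_j$ available users of $f_j$. The procedure therefore reproduces the sequence. If $k_j\le q_{f_j}$ for all $j$, imposing the quotas forbids no target.
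\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Condition \eqref{eq:promo} fails at level $K_f$, so $\ell_f\le K_f$. An AP proposes to each user at most once per level, which bounds the number of proposals. From now on we consider the final state. Let $x_f=\ell_f/K_f$, and let $g_f$ be the number of users that hold an old offer of $f$. Let $z_w$ be the level of the offer held by $w$, with $z_w=0$ if there is none.

\emph{Step 1: the final state.} The offer held by a user never decreases. Hence, once $f$ has finished its list at level $\ell$, every user of $N(f)$ holds an offer at least $(\ell,f)$ forever. This has three consequences.
\begin{itemize}
\item[(a)] $z_w\ge\ell_f-1$ for every $w\in N(f)$.
\item[(b)] If $\ell_f=0$, then $g_f=0$. Otherwise, the only old offer of $f$ that can still be held is $(\ell_f-1,f)$. Its holders already held it at the last promotion of $f$, so $g_f\le(1-x_f+1/K_f)q_f$ by \eqref{eq:promo}.
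\item[(c)] If $h_f<q_f$, then $f$ has finished its list, so $g_f=0$. Since $f$ cannot be promoted, $h_f\ge(1-x_f)q_f$.
\end{itemize}

\emph{Step 2: $m_f(\pi)\ge h_f$ for every $f$.} We show by induction along $\pi$ that every user taken by $f$ in the serial dictatorship holds an offer at least $(\ell_f,f)$.

By the induction hypothesis, the users taken before the turn of $f$ hold offers larger than $(\ell_f,f)$. The $h_f$ holders of $(\ell_f,f)$ are therefore available. Since $h_f\le q_f$, this gives $m_f(\pi)\ge h_f$.

Let $P$ be the initial segment of the list of $f$ to which $(\ell_f,f)$ was sent. All users of $P$ hold offers at least $(\ell_f,f)$. If $h_f=q_f$, then $P$ contains $q_f$ available users, so $f$ takes only users of $P$. If $h_f<q_f$, then $P=N(f)$ and the same is true. This completes the induction.

\emph{Step 3: an inequality for each AP.} We claim that
\begin{equation}\label{eq:local}
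\ell_fh_f+(\ell_f-1)g_f\ \le\ (K_f+1)h_f-K_fq_f(1-x_f)^2 .
\end{equation}
If $h_f<q_f$, then by (c) the left side equals
\[
K_fh_f-K_f(1-x_f)h_f\le K_fh_f-K_fq_f(1-x_f)^2 .
\]
If $h_f=q_f$, then (b) and $\ell_f\le K_f$ give $(\ell_f-1)g_f\le\ell_f(1-x_f)q_f+q_f$. The left side is then at most
\[
K_fq_f\,x_f(2-x_f)+q_f=(K_f+1)q_f-K_fq_f(1-x_f)^2 .
\]

\emph{Step 4: summation.} The sets $\mu^*(f)\subseteq N(f)$ are disjoint and $z_w\ge0$. By (a) and (b),
\begin{equation}\label{eq:count}
\sum_fn_f(\ell_f-1)\ \le\ \sum_wz_w\ =\ \sum_f\big(\ell_fh_f+(\ell_f-1)g_f\big).
\end{equation}
Combining \eqref{eq:local} and \eqref{eq:count} with $\sum_fn_f\le W$ and $\sum_fh_f\le W$, we obtain
\[
\sum_fK_fh_f\ \ge\ \sum_fK_f\big(n_fx_f+q_f(1-x_f)^2\big)-2W .
\]
Finally,
\[
n_fx_f+q_f(1-x_f)^2=n_f-\frac{n_f^2}{4q_f}+q_f\Big(1-x_f-\frac{n_f}{2q_f}\Big)^2 .
\]
Dropping the last square, dividing by $K$ and using Step 2 gives \eqref{eq:main}.
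\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
Put $\varphi_f=(1-\frac1{4\rho})n_f$, so that $n_f-n_f^2/(4q_f)\ge\varphi_f$. There are finitely many orders. Letting $K\to\infty$ in \eqref{eq:main} therefore gives
\begin{equation}\label{eq:supp}
\max_\pi\sum_f\omega_fm_f(\pi)\ge\sum_f\omega_f\varphi_f
\end{equation}
for all positive integer weights. By homogeneity and continuity, this holds for all real $\omega\ge0$.

Unit weights and Proposition~\ref{prop:seq} give the first part of (i). For integer $\rho$ and $K=8\rho W+1$, \eqref{eq:main} gives $4\rho\sum_fm_f(\pi)>(4\rho-1)n-1$. Both sides are integers, which proves the second part.

For (ii), let $Q$ be the closed convex set of vectors that are bounded above, coordinatewise, by a convex combination of the vectors $m(\pi)$. If $\varphi\notin Q$, some $\omega$ satisfies $\omega\cdot\varphi>\sup_{y\in Q}\omega\cdot y$. Since $Q$ is closed downward, $\omega\ge0$, which contradicts \eqref{eq:supp}. So $\varphi\in Q$, and Proposition~\ref{prop:seq} turns each order of the convex combination into a tax.
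\end{proof}

\subsection{Proof of Theorem~\ref{th:tight}}

\begin{proof}
Write $\rho=F/(2j)$ with positive integers $F$ and $j$. Take $F$ APs, each with quota $F$. There are $Fj$ \emph{central} users, covered by every AP. Each AP also has $j$ \emph{private} users, covered by it alone. All airtimes and weights are equal, and the central users have the lowest indices. All $2Fj$ users can be served with $2j=F/\rho$ users per AP.

In this network every anonymous control is a tax, and hence monotone. By Proposition~\ref{prop:seq}, it suffices to consider picking sequences with one turn per AP, possibly empty, and at most $F$ users per turn. A private user can be taken only after all $Fj$ central users. The first $j$ turns take at most $Fj$ users in total, so they take no private user. The $j^2$ private users of these $j$ APs are unemployed, and $j^2/(2Fj)=1/(4\rho)$.
\end{proof}

For monotone controls, the same proof applies when the central users have a strictly smaller airtime than the private ones, whatever their indices.

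\subsection{Proof of Theorem~\ref{th:two}}

\begin{proof}
Let $K=W+1$. We modify Algorithm 1 so that old offers do count against the quota. Let $m_f$ be the number of users that hold any offer of $f$. The AP proposes if $m_f<q_f$ and it has not finished its list. It is promoted if $m_f<q_f$, it has finished its list, and $\ell_f<K$. There are at most $K+1$ proposals per link. At the end, assign each user to the AP whose offer it holds. Then $m_f\le q_f$, with equality unless $\ell_f=K$.

As in Step 1 above, $z_w\ge\ell_f-1$ for $w\in N(f)$, and the only offers of $f$ that can be held are $(\ell_f,f)$ and $(\ell_f-1,f)$. An offer $(\ell,f)$ was sent to an initial segment of the list of $f$, and its holders are exactly the users of this segment that hold no larger offer. Go through the held offers in decreasing order, and give to each a turn whose size is its number of holders. By induction, each turn takes exactly these holders. This picking sequence has at most two turns per AP, so Proposition~\ref{prop:seq} implements it with two virtual APs per AP.

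Now let $\mu^*$ respect the quotas. As in \eqref{eq:count}, $\sum_fn_f(\ell_f-1)\le\sum_wz_w\le\sum_f\ell_fm_f$. Moreover, $(K-\ell_f)(m_f-n_f)\ge0$ for every $f$. Hence
\[
K\sum_f(m_f-n_f)\ \ge\ \sum_f\ell_f(m_f-n_f)\ \ge\ -W\ >\ -K,
\]
and the integer $\sum_f(m_f-n_f)$ is nonnegative.

For the last assertion, switch off the APs with $n_f=0$ and give the others the quota $q_f=n_f$. Then $m_f\le n_f$ for all $f$ and $\sum_fm_f\ge\sum_fn_f$, so $m_f=n_f$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:air}}

\begin{proof}[Proof of (i)]
Let $\mu^*$ be the given association. Each AP draws an independent uniform time in $[0,1]$. At its time, $f$ takes the longest initial segment of its available users whose airtime load is at most $\rho B_f$. By Proposition~\ref{prop:seq}, it suffices to show that at least $(1-\bar U(\rho))n$ users are served in expectation. We ignore events of probability zero.

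Let $D_f(X)$ be the set that $f$ takes when $X$ is already taken. An available user $w\in N(f)$ lies in $D_f(X)$ if and only if the available users up to and including $w$ in the list have load at most $\rho B_f$. Therefore
\begin{equation}\label{eq:mono}
X\subseteq Y\quad\Longrightarrow\quad X\cup D_f(X)\subseteq Y\cup D_f(Y).
\end{equation}
By induction, inserting an AP can only enlarge the set of users taken by any given time.

Let $\gamma:[0,1]\to[0,1]$ be nondecreasing, and let $\Gamma(s)=\int_0^s\gamma$. When a user is taken at time $t$, credit $\gamma(t)$ to its AP and $1-\gamma(t)$ to the user. The total credit is the number of users served.

Fix $f$ and the times of the other APs. For $w\in\mu^*(f)$, let $t_w$ be the time at which $w$ is taken when $f$ is absent, and put $\gamma_w=\gamma(t_w)$. If $w$ is never taken, put $t_w=\gamma_w=1$. When $f$ plays at a time $t<t_w$, the user $w$ is available. By \eqref{eq:mono} there is $s_w\in[0,t_w]$ such that $f$ leaves $w$ if $t<s_w$ and takes it if $s_w<t<t_w$.

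Let $m(t)$ be the number of users that $f$ takes when it plays at time $t$. Let $p(t)$ be the number of available users of $\mu^*(f)$, and $d(t)$ the number of these that $f$ leaves. We claim that
\begin{equation}\label{eq:knap}
m(t)\ge p(t)+(\rho-1)d(t).
\end{equation}
This is clear if $d=d(t)$ is zero. Otherwise, let $a$ be the airtime of the first available user that $f$ leaves. Suppose that $f$ takes users of $\mu^*(f)$ with total airtime $A$, and $y$ other users. The users left have airtime at least $a$, so $A+da\le B_f$. The users taken have airtime at most $a$, so
\[
A+(y+1)a>\rho B_f\ge A+\rho da .
\]
Since $\rho d$ is an integer, $y\ge\rho d$, which proves \eqref{eq:knap}.

By \eqref{eq:knap}, the expected credit of $f$ is at least $\sum_{w\in\mu^*(f)}\big(\Gamma(t_w)+(\rho-1)\Gamma(s_w)\big)$. The credit of $w$ is $1-\gamma(t)$ if $s_w<t<t_w$, and is always at least $1-\gamma_w$ by \eqref{eq:mono}. Adding up, the expected credit of $f$ and of the users of $\mu^*(f)$ is at least $\sum_{w\in\mu^*(f)}(1-L_w)$, where
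\[
L_w=(1-t_w+s_w)\gamma_w-\rho\,\Gamma(s_w).
\]
It remains to choose $\gamma$ so that $L_w\le\bar U(\rho)$ in all cases. The result then follows by averaging over the other times and summing over $f$.

For $\rho=1$, take $\gamma(t)=e^{t-1}$. Then $\gamma_w=e^{t_w-1}$ and $1-t_w+s_w\le e^{s_w-t_w}$, so $L_w\le1/e$.

For $\rho\ge2$, put $V=\bar U(\rho)$. We have
\[
\max\{U(\rho),\rho^{-2}\}\le V\le1/\rho .
\]
Indeed, $U(2)\le\max_s s/(1+s)^2=1/4$, because $-\ln(1-s)\ge s+s^2/2$. For $\rho\ge3$, the choice $s=1/2$ gives $U(\rho)\ge1/(2+2\rho\ln2)\ge\rho^{-2}$. Take
\[
\gamma(t)=\min\{V/(1-t),\,1/\rho\},\qquad\gamma(1)=1/\rho,
\]
so that $\gamma\ge V$. If $w$ is taken in the absence of $f$, then $(1-t_w)\gamma_w\le V$ and
\[
s_w\gamma_w\le s_w/\rho\le\rho Vs_w\le\rho\,\Gamma(s_w),
\]
so $L_w\le V$. Otherwise $L_w=s_w-\rho\Gamma(s_w)$. For $s\le1-\rho V$ we have $s-\rho\Gamma(s)=s+\rho V\ln(1-s)\le V$, because $V\ge U(\rho)$. For $s\ge1-\rho V$ the function $s-\rho\Gamma(s)$ is constant. Hence $L_w\le V$ in this case too.
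\end{proof}

\begin{proof}[Proof of (ii)]
Take positive integers $F$, $j\le F-2$ and $b$, and put $s=j/(F-1)$. Let $M$ be the smallest integer larger than $j-\rho b\ln(1-s)$, and let $0<\varepsilon<1/(\rho(M+b))$.

The central users are the pairs $(i,f)$ with $1\le i\le M$ and $f\in\mathcal F$, indexed lexicographically. User $(i,f)$ has airtime $\varepsilon$ at $f$ and airtime $1$ at every other AP. Each AP also has $b$ private users, with airtime $1+\varepsilon$. Giving each AP its own central and private users serves everyone with load $B=M\varepsilon+b(1+\varepsilon)$. Since $\rho B<\rho b+1$, a cell of load at most $\rho B$ contains at most $\rho b$ central users of other APs.

By Proposition~\ref{prop:seq}, consider a picking sequence with one turn per AP, possibly empty, and with loads at most $\rho B$. Let $u_t\in\{0,\dots,M\}$ be the largest $i$ such that all central users with first coordinate at most $i$ are taken after $t$ turns. An AP other than $f$ can take $(i,f)$ only when all central users with first coordinate below $i$ are taken. Hence, if $f$ has not played in the first $t-1$ turns, its users $(i,f)$ with $i\ge u_{t-1}+2$ are available at the start of turn $t$. Applying this to the $F-t$ APs that play after turn $t$ gives
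\[
(F-t)(u_t-u_{t-1}-1)\le\rho b .
\]
Since $u_0=0$, it follows that
\[
u_j\le j+\rho b\sum_{t=1}^j\frac1{F-t}\le j+\rho b\ln\frac{F-1}{F-1-j}=j-\rho b\ln(1-s)<M .
\]
Some central user is thus available after $j$ turns, so the first $j$ APs take no private user. The unemployed fraction is at least $jb/(F(M+b))$. As $b\to\infty$, this tends to
\[
\frac{F-1}{F}\cdot\frac{s}{1-\rho\ln(1-s)} .
\]
For large $F$ and a suitable $j$, this limit exceeds $U(\rho)-\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:log}}

\begin{proof}[Proof of (i)]
Partition the range of the airtimes into $k$ intervals, each with endpoints in ratio $R^{1/k}$. (If $R=1$, use a single interval.) For each AP $f$ and each interval, create an auxiliary AP. Its list is the initial segment of the list of $f$ formed by the users whose airtime is at most the upper endpoint. Its quota is the number of users of $\mu^*(f)$ whose airtime lies in the interval. Discard the auxiliary APs with quota zero.

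The association $\mu^*$ fills all these quotas. The proof of Theorem~\ref{th:two} therefore gives a picking sequence that fills them, with at most two turns per auxiliary AP, in which every turn takes its full size. Each auxiliary list is an initial segment of the list of $f$, so these turns take the same users when $f$ itself plays them. Thus $f$ has at most $2k$ turns and receives $|\mu^*(f)|$ users. They can be paired with the users of $\mu^*(f)$ so that each has at most $R^{1/k}$ times the airtime of its partner. Proposition~\ref{prop:seq} provides the tax. For the last assertion, use one auxiliary AP for each airtime value in the list of $f$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take four APs that cover all users, and put $J=2k$. For each AP $f$ and each class $i\in\{1,\dots,J\}$, create a group of $r^{J-i}$ users, with airtime $r^i$ at $f$ and $r^{i+1}/2$ at the other APs. Then $R=r^J/2$. Giving each AP its own groups serves everyone with load $Jr^J$.

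Since $r^i<r^{i+1}/2<r^{i+1}$, every list places class $i$ before class $i+1$. Any picking sequence thus takes the users in nondecreasing order of class. With at most $4k$ turns, there are at most $4k+J-1<6k$ pairs formed by a turn and a class from which it takes a user. There are $8k$ groups, so at least $2k$ of them have no member served by their own AP. If all users are served, each such group contributes an airtime of $r^{J+1}/2$. Some AP therefore has load at least $kr^{J+1}/4=(r/8)\,Jr^J$.
\end{proof}

\section{Example}\label{app:ex}

Two APs with quota $2$ have the lists $f_1:(w_1,w_2,w_3)$ and $f_2:(w_1,w_2,w_4)$. This is the network of Theorem~\ref{th:tight} with $F=2$ and $j=1$. We run Algorithm 1 with unit weights and $K=2$. At equal levels, the offer of $f_2$ is the larger one.

At level $0$, $f_2$ obtains $w_1$ and $w_2$, while $f_1$ finishes its list with $w_3$ alone. So $f_1$ is promoted. It takes $w_1$ and $w_2$, and $w_3$ keeps the old offer. Then $f_2$ finishes its list with $w_4$ alone and is promoted in turn. It takes back $w_1$ and $w_2$, and $w_4$ keeps the old offer. Now $f_1$ finishes its list again with one user, but its threshold has fallen to $1$, and the algorithm stops.

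The order is $(f_2,f_1)$. The Gaussian tax with centers $\hat q_{f_2}=2+\frac16$ and $\hat q_{f_1}=1+\frac26$ and a small $\sigma$ serves three of the four users, which is the best possible. If $f_1$ is split into two virtual APs, the turns $(f_1,1),(f_2,2),(f_1,1)$ serve all four.

\end{document}
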